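# Stability Regularization Without Stable Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study hyperparameter tuning for black-box learners that may be arbitrarily unstable. The target is the test error of the best of $M$ candidates trained on all $n$ observations. Both $k$-fold cross-validation and its stability-regularized refinement can miss this target by a constant. We show that it is attainable when the responses are noisy, with no assumption on the covariates or the learners. Our procedure imputes each held-out response instead of shrinking the sample, and it penalizes the instability of the selection instead of that of the learner. For bounded regression functions with Gaussian or Bernoulli noise, its regret is of order $\sqrt{\mathcal E^\circ/n}+1/n$ up to logarithms, where $\mathcal E^\circ$ is the best excess error achieved with at most half of the data. It therefore matches the full-sample oracle to first order, even at nearly parametric rates. For any bounded loss, its regret is $O(\sqrt{\log M}\,n^{-1/4})$. We prove that the first rate is optimal up to logarithms and that the second is optimal for selection rules. We also show that the hyperparameter must be allowed to depend on the query point, and that no procedure can guarantee regret $o(n^{-1/3})$ in binary classification.

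## 1. Introduction

Cross-validation (Stone 1974) scores one set of models and deploys another. Each candidate is scored through fits that omit a fold, and the winner is refitted on all $n$ observations. The usual justification is that the learner changes little when the fold is restored. Yet subset selection and decision trees, which are routinely tuned this way, are the standard examples of unstable learners (Breiman 1996).

Cory-Wright and Gómez (2025) respond by adding a measure of the learner's instability to the cross-validation error, with a weight chosen in an outer loop. They report gains for sparse regression and for trees. Their bounds, however, contain a uniform deviation radius over all loss differences that the learner can generate, and this radius need not be small. Moreover, the best candidate may itself be unstable, in which case the penalty points away from it. This leads us to ask: *can a tuning procedure match the test error of the best candidate trained on all $n$ observations, when no candidate is known to be stable?*

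We show that it can if the responses are noisy, and that it cannot in general without noise. Our procedure keeps both nesting and stability regularization, with two changes.

First, it never trains on fewer than $n$ points when scoring a candidate. To hold out an observation, it swaps that observation with the query point, which enters the training set with an imputed response. A single imputed response is hard to detect among $n$ noisy ones, so every learner sees nearly the same input distribution before and after the swap.

Second, the penalty measures how far the selection moves when the held-out response is revealed. Computing it requires the selection on the swapped sample, which is obtained by nesting the same procedure.

### 1.1. Literature Review

Our work draws on four streams of literature: (i) stability and cross-validation, (ii) aggregation without sample splitting, (iii) limits of black-box evaluation, and (iv) online learning and sample amplification.

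Stability has been used to analyze cross-validation since the 1970s (Devroye and Wagner 1979, Bousquet and Elisseeff 2002); see Lei (2025) for a survey. Oracle inequalities for the refitted model, such as those of Lecué and Mitchell (2012) and Aghbalou et al. (2022), assume some form of stability. Those for arbitrary learners (van der Vaart et al. 2006, Juditsky et al. 2008) use models trained on part of the data, and compare them with an oracle trained on that same part.

The second stream avoids this loss of data in fixed-design regression by exploiting the form of the candidates. It covers projections (Leung and Barron 2006), affine maps (Bellec 2018), and Lipschitz maps (Bellec and Zhang 2021). Baraud et al. (2014) allow arbitrary estimators, but charge for their distance to prescribed subspaces. To our knowledge, no published inequality treats the out-of-sample error of arbitrary learners at the full sample size.

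The third stream shows that the error of an arbitrary learner cannot in general be evaluated from its own training sample (Gastpar et al. 2024, Luo and Barber 2024, Feldman et al. 2026). Our procedure avoids this obstacle because it never certifies the error of a fitted model. Algebraic counterexamples related to those in Section 4 appear in Gastpar et al. (2024) and Nachum et al. (2025).

The fourth stream supplies our tools. Hiding a synthetic observation at a random position is the shuffling argument of Axelrod et al. (2020, 2022). Our weight update is the fixed-share rule of Herbster and Warmuth (1998), applied in the manner of progressive validation (Blum et al. 1999). Treating the query as a member of the sample goes back at least to Haussler et al. (1994). The new step is a swap that can be repeated without additional data and that nearly preserves the law of the whole procedure. It turns an online inequality into a guarantee at one prescribed sample size.

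### 1.2. Contributions and Structure

We make three contributions. First, Section 2 introduces Algorithm 1 and proves a full-sample oracle inequality for every bounded loss (Theorem 4). Second, Section 3 shows that in regression the remainder shrinks with the attainable error (Theorem 6), which gives first-order optimality for unstable learners (Corollary 7). Third, Section 4 proves matching lower bounds, along with a cube-root lower bound for classification. Section 5 lists what remains open. All proofs are in the supplementary material.

## 2. Regularizing the Stability of the Selection

Section 2.1 fixes notation and shows that deleting folds can fail. Section 2.2 defines the swap. Section 2.3 builds the procedure and states its guarantee.

### 2.1. Setup and the Cost of Deleting a Fold

Let $S=((x_i,y_i))_{i\in[n]}$ and a test point $(x,y)$ be i.i.d. from a distribution $\mathcal D$ on a standard Borel space $\mathcal X\times\mathcal Y$. Let $\Theta$ index $M\ge2$ candidates. Candidate $\theta$ is any measurable map that predicts $f_\theta(S,x)$ at the query $x$. Randomized learners are covered by conditioning on their seeds. For a nonnegative loss $\ell$, write
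$$R(f)=\mathbb E\,\ell(y,f(S,x)),\qquad \operatorname{Reg}(f)=R(f)-\min_{\theta\in\Theta}R(f_\theta).$$

**Definition 1.** An *imputer* is a conditional distribution $G(\cdot\mid x)$ on $\mathcal Y$ from which we can sample. Its *divergence* $\chi$ is defined by
$$\chi^2=\mathbb E_x\,\chi^2\big(G(\cdot\mid x)\,\|\,\mathcal D(\cdot\mid x)\big),$$
where $\chi^2(P\|Q)=\int (dP/dQ-1)^2\,dQ$ if $P\ll Q$, and $\chi^2(P\|Q)=\infty$ otherwise.

Our noise assumption is that $\chi$ is finite. The imputer need not be accurate. For example, if each of $K$ classes has conditional probability at least $\rho/K$, then a uniformly random label has $\chi^2\le1/\rho-1$. If $y$ is a $[0,1]$-valued function of $x$ plus independent noise whose density is at least $\rho$ on $[-1,1]$, the same bound holds for a uniform draw from $[0,1]$.

Noise alone does not rescue fold deletion. Consider the sparse regression model
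$$x\sim\operatorname{Unif}\{-1,1\}^p,\qquad y\mid x\sim\operatorname{Bernoulli}(1/2+a\,x_{j^\star}),\tag{1}$$
with squared loss and an unknown index $j^\star$. Let $h(\theta)$ be the $k$-fold error. Let $\hat\mu_h(\theta)$ be the empirical hypothesis stability of Cory-Wright and Gómez (2025), that is, the largest mean absolute change in the sample losses caused by deleting one fold.

**Proposition 2.** *Fix $k\ge2$ and $a=1/4$, and let $n\to\infty$ through multiples of $k$. Take as candidates the constant $1/2$ and the least-squares fit over $\{1/2+x_j/4:j\in[p]\}$. There is a sequence $p=p_n$ such that, for any data-dependent weight $\lambda\ge0$, minimizing $h+\lambda\hat\mu_h$ and refitting has regret tending to $1/16$.*

### 2.2. Swapping an Observation With the Query

Call $\omega=(S,x)$ a *state*. A *swap* draws $i$ uniformly from $[n]$ and $\tilde y\sim G(\cdot\mid x)$. It forms $S'$ by replacing $(x_i,y_i)$ with $(x,\tilde y)$. It returns the new state $\omega'=(S',x')$, where $x'=x_i$, and the held-out response $y'=y_i$.

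**Lemma 3.** *Let $\omega\sim\mathcal D^n\otimes\mathcal D_X$ and $\tau=\chi/\sqrt n$. Then $(x',y')$ has law $\mathcal D$ and is independent of $S'$. Moreover, every bounded function $F$ of a state and an independent random seed satisfies*
$$|\mathbb EF(\omega')-\mathbb EF(\omega)|\le\tau\sqrt{\operatorname{Var}F(\omega)}.\tag{2}$$

Inequality (2) replaces the usual stability assumption. A swap may change a fitted model completely, but it barely changes that model's distribution.

### 2.3. Nesting and the Oracle Inequality

We represent a selection by a vector in the probability simplex $\Delta_\Theta$.

---

**Algorithm 1** Nested validation by swaps

**Input:** state $(S,x)$; imputer $G$; weight $\lambda>0$; share $\alpha\in(0,1/2]$; depth limit $T\ge1$.

Let $W_0(\omega)$ be uniform on $\Theta$. Define $W_{t+1}(\omega)$ recursively, using fresh randomness at each level:

1. Swap $\omega$ to obtain $(\omega',y')$.
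2. Compute $w'=W_t(\omega')$.
3. Solve
$$v=\arg\min_{u\in\Delta_\Theta}\ \sum_\theta u_\theta\,\ell(y',f_\theta(\omega'))+\lambda\operatorname{KL}(u\,\|\,w').\tag{3}$$
4. Return the vector with entries $(1-\alpha)v_\theta+\alpha/M$.

**Output:** draw $t$ uniformly from $\{0,\dots,T-1\}$ and set $w=W_t(S,x)$. Predict $f_{\rm sel}(S,x)=f_{\hat\theta}(S,x)$ with $\hat\theta\sim w$. For real-valued predictions, also define $f_{\rm avg}(S,x)=\sum_\theta w_\theta f_\theta(S,x)$.

---

The objective (3) is a validation loss plus a stability penalty. Its solution is $v_\theta\propto w'_\theta\exp(-\ell(y',f_\theta(\omega'))/\lambda)$. Imputed responses affect only the weights: the deployed models are fitted to the original sample.

**Generalization guarantee.** With $\tau=\chi/\sqrt n$, put
$$A=\frac{\log M}{T}+3\alpha+\tau\log M+\min\Big\{\frac{\tau^2}{4\alpha},\ \tau\log\frac1\alpha\Big\}.\tag{4}$$

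**Theorem 4.** *Suppose that $0\le\ell\le1$. For every distribution and every family of candidates,*
$$\operatorname{Reg}(f_{\rm sel})\le\lambda A+\frac1{8\lambda}+\tau.$$
*In particular, suppose that $\chi\le\bar\chi$, where $0<\bar\chi\le\sqrt n/2$. Set $\alpha=\bar\chi/\sqrt n$, $T=\lceil1/\alpha\rceil$ and $\lambda=(56\alpha\log M)^{-1/2}$. Then*
$$\operatorname{Reg}(f_{\rm sel})\le\frac{3\sqrt{\bar\chi\log M}}{n^{1/4}}.$$

A candidate can be an entire tuning pipeline. Take, for instance, the select-and-refit rules of Cory-Wright and Gómez (2025), indexed by their stability weight, with weight zero giving ordinary cross-validation. Theorem 4 then competes with the best of these rules. Its remainder involves the number of weights, but not the size of the underlying hyperparameter grid, a deviation radius, or a stability term.

**Complexity analysis.** Algorithm 1 uses at most $T$ fits per candidate and query, which is $O(\sqrt n)$ for fixed $\bar\chi$. If $T$ unlabeled covariates are available, each swap can insert a fresh one in place of the query. One run then produces a single $\hat\theta$ for all queries, with the same guarantees.

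## 3. Theoretical Analysis of Algorithm 1 in a Regression Setting

We now take the squared loss. Suppose that $y=f^\star(x)+\xi$, where $\mathbb E[e^{s\xi}\mid x]\le e^{s^2\sigma^2/2}$ for all real $s$, and that $f^\star$ and all predictions lie in $[0,1]$. Write
$$\mathcal E(f)=\mathbb E(f(S,x)-f^\star(x))^2,\qquad \mathcal E^\star=\min_\theta\mathcal E(f_\theta),\qquad\lambda_0=2\sigma^2+9.$$

**Theorem 5.** *For every $\lambda\ge\lambda_0$,*
$$\max\big\{\mathcal E(f_{\rm avg}),\ (1-\lambda_0/\lambda)\,\mathcal E(f_{\rm sel})\big\}\le\mathcal E^\star+\lambda A+\tau.$$
*With $\lambda=\lambda_0$ and $\alpha,T$ as in Theorem 4, this gives $\operatorname{Reg}(f_{\rm avg})\le8\lambda_0\bar\chi\log M/\sqrt n$.*

In the example of Proposition 2, a fair coin has $\chi^2=1/3$, so the regret falls from a constant to $O(n^{-1/2})$.

In many sparse and smooth regression problems, however, $\mathcal E^\star$ is itself smaller than $n^{-1/2}$. We handle these by learning the imputer. Suppose that $y\mid x\sim K_{f^\star(x)}$ for a known family $(K_u)_{u\in[0,1]}$, and that
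$$\chi^2(K_v\,\|\,K_u)\le\kappa(u-v)^2\quad\text{for all $v\in[0,1]$ and all $u$ in the range of $f^\star$.}\tag{5}$$
Gaussian noise of variance $\sigma^2$ satisfies (5) with $\kappa=e^{1/\sigma^2}-1$. Binary responses with $f^\star\in[\rho,1-\rho]$ satisfy it with $\kappa=1/(\rho(1-\rho))$.

Let $n\ge4$ and $m=\lfloor n/4\rfloor$, and proceed in three steps.

1. For each $1\le s\le n/2$, train every candidate on the first $s$ observations.
2. Combine these fits into a pilot $\tilde f$ by progressive exponential weighting on observations $\lfloor n/2\rfloor+1,\dots,\lfloor n/2\rfloor+m$, as detailed in Section EC.2.2.
3. Run Algorithm 1 with $G(\cdot\mid x)=K_{\tilde f(x)}$, $\alpha=1/n$ and $T=n$, swapping only among the last $m$ positions. All fits in this step use $n$ observations.

Let $\mathcal E^\circ$ be the smallest expected excess error among the fits in step 1, and let $L=\log(Mn)$.

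**Theorem 6.** *Under (5), there is a constant $C$ depending only on $\sigma$ and $\kappa$ such that, for every $\lambda\ge\lambda_0$,*
$$\max\big\{\mathcal E(f_{\rm avg}),\ (1-\lambda_0/\lambda)\,\mathcal E(f_{\rm sel})\big\}\le\mathcal E^\star+C\lambda\left(L\sqrt{\frac{\mathcal E^\circ}{n}}+\frac{L^{3/2}}n\right).$$

The bound does not involve the dimension or the distribution of the covariates. Taking $\lambda=\lambda_0L$ gives the following consequence.

**Corollary 7.** *Consider a sequence of problems with $n\to\infty$ and with $\sigma,\kappa$ fixed. If $\mathcal E^\circ=O(\mathcal E^\star)$ and $n\mathcal E^\star/L^4\to\infty$, then $\mathcal E(f_{\rm sel})\le(1+o(1))\,\mathcal E^\star$.*

The first condition asks only that some candidate attain the oracle's rate on at most half of the data. Hold-out aggregation gives a comparable conclusion when the learning curve is also smooth near $n$, and it does so for models that are not refitted. Corollary 7 needs no such smoothness and applies to the refit.

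## 4. Lower Bounds

Throughout this section, procedures may be randomized, may know the candidates completely, and may use unlimited computation.

### 4.1. Optimality of the Two Rates

**Theorem 8.** *Let $M\ge2$ and $n^{-1/2}\le a\le1/4$. There are a dimension $p$ and $M$ candidates for model (1), with $\mathcal E^\circ\le a^2$ for every $j^\star$, such that every predictor $f$ satisfies*
$$\max_{j^\star}\operatorname{Reg}(f)\ge\frac1{35}\min\Big\{a^2,\ \frac{a\log M}{\sqrt n}\Big\}.$$

Thus, when $\log M\le a\sqrt n$, the leading remainder for $f_{\rm avg}$ in Theorem 6 is optimal up to the difference between $\log M$ and $\log(Mn)$.

Next, call $f$ a *selection rule* if it returns $f_{\hat\theta}(S,x)$ for some $\hat\theta$ that depends on $(S,x)$.

**Theorem 9.** *Let $n\ge1$, $M\ge2$ and $\bar\chi\ge1$. There are a $\{0,1\}$-valued loss, an imputer and $M$ candidates such that, for every selection rule $f$, some distribution with $\chi=\bar\chi$ gives*
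$$\operatorname{Reg}(f)\ge\frac1{25}\min\Big\{1,\ \frac{\sqrt{\bar\chi\log M}}{n^{1/4}}\Big\}.$$

Theorems 4 and 9 determine the minimax regret of selection up to an absolute constant, jointly in $n$, $M$ and $\bar\chi\ge1$.

### 4.2. A Cube-Root Bound for Classification

Under squared loss, averaging gives regret of order $n^{-1/2}$. For classification error, no way of combining the candidates achieves this.

**Theorem 10.** *There is $c>0$ such that the following holds for all large $n$. There are $M=n^2$ learners of linear classifiers, and a family of two-class Gaussian mixtures on which a fair coin has $\chi^2<2$, such that every classifier has regret at least $cn^{-1/3}$ under the zero-one loss for some member of the family.*

The proof places the signal at the spectral phase transition discovered by Baik et al. (2005). There, the right candidate predicts with advantage of order $n^{-1/3}$, while the data do not reveal which candidate it is.

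### 4.3. The Roles of Noise and of the Query

**Proposition 11.** *For every $n$, the following hold with two candidates and the zero-one loss.*

*(i) There is a family of noiseless problems on which every predictor has worst-case regret at least $2/5$.*

*(ii) There is a family of problems with $y\sim\operatorname{Bernoulli}(3/4)$ independent of $x$, on which every rule that chooses $\hat\theta$ from $S$ alone has worst-case regret at least $1/5$.*

Theorem 4 applies to the problems in (ii). Access to the query, or to other unlabeled data, is therefore necessary for its conclusion.

## 5. Conclusion

When responses are noisy, arbitrary learners can be tuned against the full-sample oracle. It suffices to impute held-out responses and to regularize the stability of the selection. Three questions remain open. For binary classification, our bounds leave a gap between $n^{-1/3}$ and $n^{-1/4}$. We do not know whether $\mathcal E^\circ$ can be replaced by $\mathcal E^\star$ in Theorem 6. Finally, we have not tested the procedure numerically, and without unlabeled data its fits must be repeated for each query.

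# Supplementary Material

## EC.1. Proofs Omitted From Section 2

### EC.1.1. Proof of Proposition 2

Let $D(u)$ be the relative entropy of $\operatorname{Bernoulli}(u)$ with respect to a fair coin. Set $p=\lceil\exp((1-\frac1{2k})nD(3/4))\rceil$. By continuity, there are $1/2<u_-<3/4<u_+<1$ with
$$D(u_-)>\big(1-\tfrac1{2k}\big)D(3/4)>\big(1-\tfrac1k\big)D(u_+).$$

Least squares chooses the feature that agrees most often with $2y-1$. The agreement frequency of $j^\star$ tends to $3/4$. On $s$ observations, the agreement counts of the other features are independent $\operatorname{Binomial}(s,1/2)$ variables, and each reaches $us$ with probability $e^{-sD(u)+o(s)}$.

Hence, with probability tending to one, no irrelevant feature reaches frequency $u_-$ on the full sample, while some irrelevant feature reaches $u_+$ on each fold-deleted sample. The full fit then equals $f^\star$, and every fold fit has test error $1/4+1/16$. The cross-validation error of this candidate therefore tends to $5/16$ in probability.

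The constant candidate has $h=1/4$ and $\hat\mu_h=0$. With probability tending to one, it is selected for every $\lambda\ge0$. Its excess error is $1/16$. ∎

### EC.1.2. Proof of Lemma 3

Given $i$, the pair $(x_i,y_i)$ has law $\mathcal D$ and is independent of everything in $S'$. This proves the first claim.

Let $g$ be the density of $(x,\tilde y)$ with respect to $\mathcal D$. Under $\mathcal D$, it has mean one and variance $\chi^2$. The density of $\omega'$ with respect to the law of $\omega$ is $n^{-1}\sum_i g(x_i,y_i)$, which has mean one and variance $\tau^2$. The left side of (2) is the absolute covariance between this density and $F$, so Cauchy–Schwarz completes the proof. ∎

### EC.1.3. Proof of Theorem 4

For a state $\omega=(S,x)$, let $\mathbb E_y$ denote expectation over $y\sim\mathcal D(\cdot\mid x)$. Define the mix loss
$$\bar\ell(\omega,w,y)=-\lambda\log\sum_{j\in\Theta}w_j\,e^{-\ell(y,f_j(\omega))/\lambda}.$$
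The following lemma underlies all of our upper bounds. We assume in it that the losses are integrable.

**Lemma 12.** *Fix $\theta\in\Theta$. Suppose that a function $r(\omega,w)\in[-1,1]$ and a constant $c$ satisfy*
$$r(\omega,w)\le\mathbb E_y\big[\bar\ell(\omega,w,y)-\ell(y,f_\theta(\omega))\big]+c$$
*for all $\omega$ and $w$. Then the output $w$ of Algorithm 1 satisfies $\mathbb E\,r(\omega,w)\le\lambda A+c+\tau$.*

*Proof.* We derive a one-step inequality, move it from $\omega'$ to $\omega$ using Lemma 3, and sum over the depth.

Let $Z(w)=-\log(Mw_\theta)$. Every $W_t$ has entries at least $\alpha/M$, so $-\log M\le Z\le\log(1/\alpha)$. For $\omega\sim\mathcal D^n\otimes\mathcal D_X$, put
$$z_t=\mathbb EZ(W_t(\omega)),\qquad e_t=\mathbb Ee^{Z(W_t(\omega))},\qquad r_t=\mathbb E\,r(\omega,W_t(\omega)).$$
Define $z_t'$ and $r_t'$ in the same way with $\omega'$ in place of $\omega$.

Consider the step that produces $w=W_{t+1}(\omega)$ from $w'=W_t(\omega')$. Abbreviate $\bar\ell=\bar\ell(\omega',w',y')$ and $\ell_\theta=\ell(y',f_\theta(\omega'))$. Steps 3 and 4 give
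$$v_\theta=w'_\theta\,e^{(\bar\ell-\ell_\theta)/\lambda},\qquad(1-\alpha)v_\theta=w_\theta\big(1-\alpha e^{Z(w)}\big).$$
Taking logarithms, and using $\log(1-u)\le-u$ and $-\log(1-\alpha)\le2\alpha$, we obtain
$$(\bar\ell-\ell_\theta)/\lambda\le Z(w')-Z(w)-\alpha e^{Z(w)}+2\alpha.$$
The vector $w'$ depends only on $\omega'$ and fresh randomness. By Lemma 3, the law of $y'$ given $(\omega',w')$ is therefore $\mathcal D(\cdot\mid x')$. Taking expectations gives
$$(r'_t-c)/\lambda\le z'_t-z_{t+1}-\alpha e_{t+1}+2\alpha.\tag{6}$$

We bound $z'_t-z_t$ by (2) in two ways. The range of $Z$ gives
$$z_t'-z_t\le\tau\log M+\tau\log(1/\alpha).$$
Also, $Z^2\le\log^2M+e^Z$, so
$$z_t'-z_t\le\tau\log M+\tau\sqrt{e_t}\le\tau\log M+\alpha e_t+\tau^2/(4\alpha).$$

Insert either bound into (6) and average over $t=0,\dots,T-1$. The terms $z_t-z_{t+1}$ sum to $-z_T\le\log M$. With the first bound, discard $-\alpha e_{t+1}$. With the second, the terms $\alpha(e_t-e_{t+1})$ sum to at most $\alpha e_0=\alpha$. Thus $T^{-1}\sum_t r_t'\le\lambda A+c$. Finally, (2) and $|r|\le1$ give $r_t\le r_t'+\tau$. ∎

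The proof applies Lemma 3 only to a single swap of the real data. It is therefore unaffected by the imputed responses that accumulate deeper in the recursion.

To prove Theorem 4, take
$$r(\omega,w)=\mathbb E_y\Big[\sum_jw_j\ell(y,f_j(\omega))-\ell(y,f_\theta(\omega))\Big].$$
Hoeffding's lemma gives the hypothesis of Lemma 12 with $c=1/(8\lambda)$. Since $\mathbb E\,r=R(f_{\rm sel})-R(f_\theta)$, the first claim follows.

For the stated parameters, $\tau\le\alpha$ and
$$A\le\alpha(2\log M+13/4)\le7\alpha\log M.\tag{7}$$
The regret is then at most $\sqrt{3.5\,\alpha\log M}+\alpha\le3\sqrt{\alpha\log M}$. ∎

For the variant with unlabeled data, take the state to be $S$ alone and let $\mathbb E_y$ average over the whole test point. The proofs of Lemmas 3 and 12 are otherwise unchanged.

## EC.2. Proofs Omitted From Section 3

### EC.2.1. Proof of Theorem 5

We use a mixability inequality of the type found in Juditsky et al. (2008).

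**Lemma 13.** *Fix a state and weights $w$. Let $\bar f=\sum_jw_jf_j$ and $V=\sum_jw_j(f_j-\bar f)^2$. For $\lambda\ge\lambda_0$,*
$$\mathbb E_y\,\bar\ell\ge\mathbb E_y(y-\bar f)^2+(1-\lambda_0/\lambda)V.$$

*Proof.* Put $d_j=f_j-\bar f$ and $a_j=(f_j-f^\star)^2-(\bar f-f^\star)^2$. Then $|a_j|\le2|d_j|$, $\sum_jw_ja_j=V$, and $(y-f_j)^2-(y-\bar f)^2=a_j-2\xi d_j$. Jensen's inequality and the sub-Gaussian bound give
$$\mathbb E_y\big[\bar\ell-(y-\bar f)^2\big]\ge-\lambda\log\sum_jw_je^{s_j},\qquad s_j=-\frac{a_j}\lambda+\frac{2\sigma^2d_j^2}{\lambda^2}.$$
Since $|s_j|\le3|d_j|/\lambda\le1$, we have $e^{s_j}\le1+s_j+9d_j^2/\lambda^2$. Hence $\log\sum_jw_je^{s_j}\le-V/\lambda+\lambda_0V/\lambda^2$. ∎

Now apply Lemma 12 with $c=0$ and
$$r=(\bar f-f^\star)^2+(1-\lambda_0/\lambda)V-(f_\theta-f^\star)^2.$$
Because $(\bar f-f^\star)^2+V=\sum_jw_j(f_j-f^\star)^2\le1$, we have $|r|\le1$. The same identity shows that the expectation of the first two terms of $r$ is at least both $\mathcal E(f_{\rm avg})$ and $(1-\lambda_0/\lambda)\mathcal E(f_{\rm sel})$. The last claim of the theorem follows from (7). ∎

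### EC.2.2. Proof of Theorem 6

We first define the pilot. Start with uniform weights on the at most $Mn$ fits of step 1. Process the $m$ observations of step 2 in order, multiplying each weight by $e^{-\ell/\lambda_0}$ and renormalizing. Let $\bar f_i$ be the weighted average just before the $i$th update, and set $\tilde f=m^{-1}\sum_i\bar f_i$.

The mix losses of these updates telescope, so their sum exceeds the total loss of any one fit by at most $\lambda_0L$. Lemma 13 and convexity then give
$$\mathbb E(\tilde f(x)-f^\star(x))^2\le\mathcal E^\circ+\lambda_0L/m.\tag{8}$$

Now condition on the first $n-m$ observations. They determine $\tilde f$ and are never swapped. Each candidate becomes a function of the remaining $m$ i.i.d. observations, so Theorem 5 applies with sample size $m$. By (5), the conditional value of $\tau$ satisfies
$$\tau^2\le\kappa\,\mathbb E_x(\tilde f(x)-f^\star(x))^2/m.$$
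With $\alpha=1/n$ and $T=n$, equation (4) gives $A\le(\log M+3)/n+\tau L$.

Compare with the fixed candidate that attains $\mathcal E^\star$, and remove the conditioning. By (8) and Jensen's inequality, the remainder is at most
$$\frac{\lambda(\log M+3)}n+(\lambda L+1)\sqrt{\frac\kappa m\Big(\mathcal E^\circ+\frac{\lambda_0L}m\Big)}.$$
The result follows from $m\ge n/7$. ∎

## EC.3. Proofs Omitted From Section 4

### EC.3.1. Proof of Theorem 8

We show that the Bayes error rises over a short range of $\log p$, using information-density bounds familiar from channel coding (Verdú and Han 1994).

Give $j^\star$ the uniform prior on $[p]$. The posterior is $\pi_j\propto\Lambda_j$, where
$$\Lambda_j=\prod_{i=1}^n\big(1+2a\,x_{ij}(2y_i-1)\big)$$
is the likelihood ratio against the law $\mathbb P_0$ with fair-coin responses. The Bayes predictor is $1/2+a\sum_j\pi_jx_j$. Since $\mathbb E\sum_j\pi_j^2=\mathbb E\pi_{j^\star}$, its excess error is $a^2\phi(p)$, where $\phi(p)=1-\mathbb E\pi_{j^\star}$.

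Let $s=a\sqrt n\ge1$ and $b=\mathbb E\log\Lambda_{j^\star}\ge0$. Neither depends on $p$. The variance of $\log\Lambda_{j^\star}$ is at most $n\operatorname{artanh}^2(2a)\le5s^2$, so
$$\mathbb P\big(|\log\Lambda_{j^\star}-b|>10s\big)\le1/20.$$

For $j\ne j^\star$ we have $\mathbb E\Lambda_j=1$, and $1-\pi_{j^\star}\le\sum_{j\ne j^\star}\Lambda_j/\Lambda_{j^\star}$. Therefore
$$\phi(p)\le1/20+pe^{-b+10s}\le1/10\qquad\text{if }p\le e^{b-13s}.$$

Conversely, for any $U>0$,
$$\mathbb E\big[\pi_{j^\star}\mathbf 1\{\Lambda_{j^\star}\le U\}\big]=\frac1p\sum_j\mathbb E_0\big[\Lambda_j\pi_j\mathbf 1\{\Lambda_j\le U\}\big]\le\frac Up.$$
Taking $U=e^{b+10s}$ shows that $\phi(p)\ge9/10$ if $p\ge e^{b+13s}$.

Since $\phi(1)=0$, the sequence $\phi(M^i)$, $i\ge0$, rises by at least $4/5$ within $26s/\log M+2$ steps. Hence some $i$ satisfies
$$\phi(M^{i+1})-\phi(M^i)\ge\tfrac1{35}\min\{1,\ \log M/s\}.$$

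Set $p=M^{i+1}$ and split the features into $M$ equal groups. Let candidate $\theta$ be the Bayes predictor for the uniform prior on group $\theta$. By symmetry, the candidate whose group contains $j^\star$ has excess error $a^2\phi(M^i)$, and its excess error is at most $a^2$ at every sample size. Any predictor has excess error at least $a^2\phi(M^{i+1})$ on average over $j^\star$. ∎

### EC.3.2. Proofs of Theorem 9 and Proposition 11

Both proofs use the fact behind the secret-sharing scheme of Shamir (1979).

**Lemma 14.** *Over a finite field $\mathbb F$, let $g(t)=ct^l+q(t)$, where $c$ is uniform on $\{0,1\}$ and $q$ is an independent uniform polynomial of degree less than $l$. Let $t_1,\dots,t_l,t$ be distinct. Then $(g(t_i))_{i\le l}$ is independent of $c$. Moreover, the polynomial of degree at most $l$ that interpolates these values and has $t^l$-coefficient $c'$ agrees with $g$ at $t$ if and only if $c'=c$.*

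*Proof.* The values $(q(t_i))_{i\le l}$ are uniform on $\mathbb F^l$. The two polynomials differ at $t$ by $(c'-c)\prod_i(t-t_i)$. ∎

Below, the $n+1$ evaluation points are independent and uniform on $\mathbb F$. We compute conditionally on their being distinct. This changes each risk by at most $(n+1)^2/|\mathbb F|$, which is negligible for a large enough field.

*Proof of Theorem 9.* We embed the random-bit lower bound for prediction with experts (Cesa-Bianchi and Lugosi 2006), with the number of uncorrupted responses playing the role of time.

Draw independent polynomials $g_0,\dots,g_n$ as in Lemma 14, where $g_l$ has $t^l$-coefficient $c_l$. These define a distribution as follows. The covariate $x$ is uniform on $\mathbb F$. The response is a set of tags: it is empty with probability $\rho=1/(1+\bar\chi^2)\le1/2$, and it equals $\{(l,g_l(x)):0\le l\le n\}$ otherwise. A prediction is a single tag, and it incurs loss one if it is not in the response. The imputer always returns the empty set, so $\chi^2=(1-\rho)/\rho=\bar\chi^2$.

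Let $b=\lfloor\log_2M\rfloor$. Index the candidates by $\theta=(\theta_0,\dots,\theta_{b-1})\in\{0,1\}^b$, adding duplicates to reach $M$. Let $N$ be the number of nonempty training responses. Candidate $\theta$ interpolates the $N$ observed values of $g_N$ with $t^N$-coefficient $\theta_{N\bmod b}$, and it predicts the resulting level-$N$ tag. By Lemma 14, it succeeds exactly when the test response is nonempty and $\theta_{N\bmod b}=c_N$.

Given $(S,x)$, the bit $c_N$ is uniform. Averaged over the polynomials, every selection rule therefore succeeds with probability $(1-\rho)/2$.

Let $p_l=\mathbb P(N=l)$. For fixed polynomials, the best candidate takes the $p$-weighted majority of the bits $c_l$ in each residue class modulo $b$. The average regret is thus
$$\frac{1-\rho}2\sum_{r=0}^{b-1}\mathbb E\Big|\sum_{l\equiv r}p_l(2c_l-1)\Big|\ \ge\ \frac1{4\sqrt2}\sum_{r=0}^{b-1}\Big(\sum_{l\equiv r}p_l^2\Big)^{1/2}.$$
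Here we used Khintchine's inequality, $\mathbb E|\sum_l a_l\varepsilon_l|\ge(\sum_l a_l^2/2)^{1/2}$ for independent uniform signs (Szarek 1976).

By Chebyshev's inequality, the window $|l-\mathbb EN|\le2\sqrt{\rho n}$ has mass at least $3/4$. It contains at most $1+4\sqrt{\rho n}/b$ integers from each class. By Cauchy–Schwarz, the average regret is at least
$$\frac3{16\sqrt2}\Big(1+\frac{4\sqrt{\rho n}}b\Big)^{-1/2}\ge\frac3{16\sqrt{10}}\min\Big\{1,\frac{\sqrt b}{(\rho n)^{1/4}}\Big\}.$$
Now use $\rho\le\bar\chi^{-2}$ and $b\ge0.72\log M$. The resulting constant exceeds $1/20$, which leaves room for the conditioning error. ∎

*Proof of Proposition 11.* Draw $g$ as in Lemma 14 with $l=n$, and let $\Theta=\{0,1\}$.

(i) Let $x$ be uniform on $\mathbb F$ and $y=g(x)$. Candidate $\theta$ interpolates the sample with $t^n$-coefficient $\theta$. Candidate $c$ makes no error. Given $(S,x)$, the response is uniform on two distinct values, so every predictor has average error at least $1/2$.

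(ii) Let $x=(t,g(t))$ with $t$ uniform on $\mathbb F$. Candidate $\theta$ interpolates the $n$ training covariates together with the query. It predicts $1$ if the $t^n$-coefficient equals $\theta$, and $0$ otherwise. Candidate $c$ has error $1/4$ and the other has error $3/4$. Since $S$ is independent of $c$, every choice based on $S$ alone has average error $1/2$. ∎

### EC.3.3. Proof of Theorem 10

We use one published result. Let $W$ be an $n\times n$ symmetric Gaussian matrix whose entries on and above the diagonal are independent and centered, with variance $2$ on the diagonal and $1$ off it. For a unit vector $u$ and $s\in\mathbb R$, let $\gamma_n(s)$ be the largest eigenvalue of $W+\sqrt n(1-sn^{-1/3})uu^\top$. Bloemendal and Virág (2013, Theorems 1.5 and 1.7) prove that $n^{1/6}(\gamma_n(s)-2\sqrt n)$ converges in law, and that the limiting distribution functions $F(z,s)$ satisfy
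$$\partial_zF+2\,\partial_s^2F+(z-s^2)\,\partial_sF=0.\tag{9}$$

**Lemma 15.** *Let $\hat u$ be the top unit eigenvector of $W+\sqrt n\,uu^\top$. There is $c_1>0$ such that $\mathbb E\langle u,\hat u\rangle^2\ge c_1n^{-1/3}$ for all large $n$.*

*Proof.* By rotation invariance, the expectation does not depend on $u$. Evaluating the Rayleigh quotient for $s=1$ at $\hat u$ gives
$$n^{1/3}\langle u,\hat u\rangle^2\ge n^{1/6}\big(\gamma_n(0)-\gamma_n(1)\big)\ge0.$$
If the lemma failed, the middle term would tend to zero in probability along a subsequence, and so $F(\cdot,0)=F(\cdot,1)$. Since $F$ is monotone in $s$, it would be constant in $s$ on $[0,1]$. Then (9) would give $\partial_zF=0$ for all $z$, which is impossible for a distribution function. ∎

**The model.** Let $y$ be a uniform sign. Let $x=(x^{(1)},\dots,x^{(M)})$ consist of $M=n^2$ matrices,
$$x^{(\theta)}=\big(W^{(\theta)}+\mathbf 1\{\theta=J\}\,y\,uu^\top\big)/\sqrt2,$$
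where the $W^{(\theta)}$ are independent copies of $W$. The unknown parameters are $J\in[M]$ and $u\in\{\pm n^{-1/2}\}^n$.

In the Frobenius inner product, $x\mid y\sim\mathcal N(y\beta,I)$ with $\|\beta\|^2=1/2$. A fair coin therefore has
$$\chi^2=\mathbb E\sinh^2\langle\beta,x\rangle=(e\cosh1-1)/2<2.$$

**The best candidate.** Candidate $\theta$ computes the top unit eigenvector $\hat u$ of $\sqrt{2/n}\sum_iy_ix_i^{(\theta)}$ and predicts the sign of $\hat u^\top x^{(\theta)}\hat u$. For $\theta=J$, this matrix has the law of $W+\sqrt n\,uu^\top$. With $\Phi$ the standard normal distribution function, Lemma 15 gives
$$R(f_J)=\mathbb E\,\Phi\big(-\langle u,\hat u\rangle^2/\sqrt2\big)\le\frac12-\frac{c_1}5n^{-1/3}.$$

**An arbitrary classifier.** Give $(J,u)$ the uniform prior, and let $\mathbb P_1$ be the resulting joint law of the $n$ training points and the labeled test point. Let $\mathbb P_0$ be their law when $\beta=0$. For an independent draw $(J',u')$ from the prior,
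$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\mathbb Ee^{(n+1)\langle\beta,\beta'\rangle}=1-\frac1M+\frac1M\,\mathbb Ee^{(n+1)\langle u,u'\rangle^2/2}.$$
The overlap $\langle u,u'\rangle$ takes $n+1$ values. By Hoeffding's inequality, each value $q$ has probability at most $e^{-nq^2/2}$. The last expectation is therefore at most $(n+1)\sqrt e$.

Thus $\chi^2(\mathbb P_1\|\mathbb P_0)\le4/n$, and the total variation distance is at most $n^{-1/2}$. Every classifier has error $1/2$ under $\mathbb P_0$, and hence average error at least $1/2-n^{-1/2}$ under the prior. For some $(J,u)$, its regret is at least $c_1n^{-1/3}/5-n^{-1/2}$. ∎
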